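\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FSC}{\mathrm{FSC}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Counting Satisfied Constraints in the Sampling Kaczmarz Motzkin Method: Termination \& Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{Sampling Kaczmarz Motzkin} (SKM) method solves $m$ linear inequalities in $n$ unknowns by projecting onto the most violated of $\beta$ sampled constraints. Its known guarantees never get worse as $\beta$ grows. We ask how many iterations the \textit{Fraction of Satisfied Constraints} (FSC) needs to reach $1-\epsilon$, or $1$, and find a different behavior. With exact projections, the FSC reaches $1$ for every consistent right-hand side if and only if no two normalized rows have inner product in $(-1,0)$. For these matrices we prove that the worst-case expected number of iterations is $\min\{m,n\beta\}+m/\beta$, up to logarithmic factors. Neither the Hoffman constant, the encoding length nor the starting point enters the bound. Thus \textit{Randomized Kaczmarz} ($\beta=1$) and the \textit{Motzkin Method} ($\beta=m$) both need about $m$ iterations, whereas $\beta\approx\sqrt{m/n}$ needs about $\sqrt{mn}$. The separation already occurs on a single system in three unknowns. Doubling the sample size on a fixed schedule lowers the count to about $n$. When the rows have nonnegative inner products, the upper bounds extend to the momentum variants GSKM and PASKM, including projection parameters for which SKM may never satisfy any constraint.
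\end{abstract}

\section{Introduction}
Our subject is the \textit{Linear Feasibility} (LF) problem
\begin{align}\label{eq:lf}
Ax\le b,\qquad A\in\R^{m\times n},\ b\in\R^m,
\end{align}
mainly for tall matrices. Projection methods for \eqref{eq:lf} are usually analyzed through the distance to the feasible region. That distance can be tiny while every constraint is still violated, so it says little about how many constraints hold. We first recall the methods and the earlier work closest to this question.

\paragraph{Kaczmarz and Motzkin type methods}
The \textit{Randomized Kaczmarz} (RK) method projects onto a random constraint \cite{sv,ll}, and the \textit{Motzkin Method} (MM) onto the most violated one \cite{agmon,ms}. The SKM method of De Loera \textit{et al.} \cite{dhn} interpolates between them through the sample size $\beta$. Haddock and Ma \cite{hm} quantified the gain from a larger sample for linear equations. Morshed \textit{et al.} \cite{source} added information from earlier steps and obtained the \textit{Generalized} (GSKM) and \textit{Probably Accelerated} (PASKM) variants; a heavy ball variant is studied in \cite{hb}. In these analyses, the only drawback of a large sample is the cost of evaluating it.

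\paragraph{Fraction of Satisfied Constraints (FSC)}
The FSC is plotted in \cite{dhn}, whose rate improves once many constraints hold. In \cite{source} it is the measure of solution quality by which SKM, GSKM and PASKM are compared, and an intermediate sample size is reported to be best. Neither paper bounds the time needed to reach a given FSC. The nearest result known to us is due to Renegar and Zhou \cite{rz}. They bound the time until all but an $\epsilon$ fraction of the constraints hold \emph{up to a tolerance} $t>0$. Their bounds cover general convex constraints, improve with $\beta$, and diverge as $t\to0$.

\paragraph{Finite termination}
Motzkin and Schoenberg \cite{ms} proved that MM with reflections terminates on a full-dimensional polyhedron. Goffin \cite{goffin} showed that any projection parameter in $[1,2]$ suffices for obtuse polyhedra. Termination can also be forced by adding a slowly vanishing overshoot to each step (see \cite{krz}). The certificates of feasibility in \cite{telgen,dhn,source} are nearly feasible points, and the time to find one is bounded in terms of the encoding length.

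\paragraph{Random sampling of constraints}
A point that satisfies a large random sample of constraints satisfies most of the others. This principle goes back to \cite{vc,hw}, and it underlies Clarkson's linear programming algorithm \cite{clarkson}, where a sample size proportional to $\sqrt m$ also appears. Hanneke \cite{hanneke} removed the usual logarithmic factor for consistent learning rules whose error region only shrinks. Our upper bound uses the symmetrization of \cite{vc} and the halving idea of \cite{hanneke}, and its special case $O(n/\epsilon)$ for RK is essentially an instance of Hanneke's theorem. For $\beta>1$ the principle does not apply directly, because SKM enforces only one constraint per sample and chooses it adaptively.

\medskip
In this work we show that the adaptive choice has a price of about $n\beta$ iterations, and we prove that this price is both sufficient and necessary. To our knowledge, this is the first setting in which an intermediate sample size provably beats both RK and MM in the \emph{number of iterations}, with no charge for evaluating the sample.

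Section \ref{sec:prelim} describes the methods and summarizes the contributions. Section \ref{sec:main} contains the upper bounds, Section \ref{sec:lower} the instances that match them, and Section \ref{sec:concl} some open questions. The longer proofs are collected in three appendices.

\section{Preliminaries \& Contributions}\label{sec:prelim}

\subsection{Notation}
The rows of $A$ are $a_i^T$, the feasible region is $P$, and $t^+=\max\{t,0\}$. We write
\[
r_i(x)=a_i^Tx-b_i,\qquad V(x)=\{i: r_i(x)>0\},\qquad \FSC(x)=1-\frac{|V(x)|}{m}.
\]
For iterates $y_0,y_1,\dots$ and $\epsilon\ge0$, put
\[
\nu_k=\frac{|V(y_k)|}{m},\qquad T_\epsilon=\min\{k:\nu_k\le\epsilon\}.
\]
Thus $T_0$ is the first time at which the iterate is exactly feasible. Inequalities between matrices are entrywise. The letters $c,C$ denote positive absolute constants, and $\tilde\Theta$ hides powers of $\ln(2m)$.

\subsection{Assumptions}
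The region $P$ is nonempty and $\|a_i\|=1$ for all $i$. A \emph{sample} is a uniformly random set of $\beta$ rows, and the samples $\tau_0,\tau_1,\dots$ are independent. Ties are broken by any fixed rule. Arithmetic is exact.

\subsection{SKM, GSKM and PASKM}
Each method evaluates its sample at a point $y_k$, selects $i_k\in\tau_k$ with the largest residual, and forms $g_k=r_{i_k}(y_k)^+a_{i_k}$. With a projection parameter $\delta>0$, the updates are
\begin{align*}
\text{SKM:}\quad & y_{k+1}=y_k-\delta g_k;\\
\text{GSKM:}\quad & z_k=y_k-\delta g_k,\quad y_{k+1}=(1-\xi)z_k+\xi z_{k-1};\\
\text{PASKM:}\quad & y_k=\alpha v_k+(1-\alpha)x_k,\quad x_{k+1}=y_k-\delta g_k,\quad v_{k+1}=\omega v_k+(1-\omega)y_k-\gamma g_k.
\end{align*}
We start GSKM from $z_{-1}=y_0$ and PASKM from $v_0=x_0$. Solving the recursions for $z_k-z_{k-1}$ and $v_k-x_k$ puts all three in the form
\begin{align}\label{eq:method}
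y_{k+1}=y_k-\delta g_k-\eta\sum_{j\le k}\theta^{k-j}g_j .
\end{align}
Here $(\eta,\theta)$ equals $(0,0)$ for SKM, $(-\delta\xi,-\xi)$ for GSKM, and $(\alpha(\gamma-\delta),\omega(1-\alpha))$ for PASKM. We always assume $\eta\ge0$ and $0\le\theta<1$. Summing \eqref{eq:method} gives
\begin{align}\label{eq:sum}
y_k=y_0-\sum_{j<k}S_{k-j}\,g_j,\qquad S_l=s-\frac{\eta\theta^l}{1-\theta},\qquad s=\delta+\frac{\eta}{1-\theta}.
\end{align}
The numbers $\delta\le S_1\le S_2\le\cdots$ tend to $s$. We call $\ell=\min\{l\ge1:S_l\ge1\}$ the \emph{delay} of the method. It equals $1$ when $\delta\ge1$, and it is finite whenever $s>1$.

\subsection{Contributions}
\noindent\textbf{\textit{Fixed sample size.}} We characterize the matrices on which SKM with $\delta=1$ always terminates (Corollary \ref{cor:dich}). For those matrices we determine the worst-case value of $\E[T_\epsilon]$ up to logarithmic factors (Corollary \ref{cor:best} and Table \ref{tab:1}).

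\smallskip
\noindent\textbf{\textit{Momentum.}} If $AA^T\ge0$, the upper bounds hold for every method \eqref{eq:method} with finite delay. This covers all nonnegative matrices, and in particular the highly correlated test systems of \cite{source}. Momentum does not remove the penalty for large samples (Theorem \ref{th:chain}).

\smallskip
\noindent\textbf{\textit{Growing sample size.}} Varying $\beta$ during the run is suggested as future work in \cite{source}. We show that a doubling schedule is polynomially better than every fixed $\beta$ (Theorem \ref{th:double}).

\begin{table}[h]
\centering
\caption{Worst-case iteration counts for $\delta=1$, $2\le n\le m$ and $n/m\le\epsilon\le1/3$, up to powers of $\ln(2m)$. The last row holds with high probability, the others in expectation.}\label{tab:1}
\smallskip
\begin{tabular}{|l|c|c|}\hline
Sample size & $\FSC\ge1-\epsilon$ & $\FSC=1$\\\hline
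$\beta=1$ (RK) & $n/\epsilon$ & $m$\\\hline
$\beta=m$ (MM) & $m$ & $m$\\\hline
fixed $\beta$ & $\min\{m,n\beta\}+n/(\beta\epsilon)$ & $\min\{m,n\beta\}+m/\beta$\\\hline
best fixed $\beta$ & $n/\sqrt\epsilon$, at $\beta\approx1/\sqrt\epsilon$ & $\sqrt{mn}$, at $\beta\approx\sqrt{m/n}$\\\hline
doubling & $n$ & $n$\\\hline
\end{tabular}
\end{table}

\subsection{Geometric Interpretation}
Informally, a point of $\R^n$ cannot satisfy many more than $n$ random constraints without also satisfying a good part of the population from which they came. RK draws from all violated constraints, so about $n$ projections remove a constant fraction of them. SKM in effect draws from the $m/\beta$ most violated constraints, so $n$ projections may remove only these. This gives the term $n\beta$. The other term is the time spent waiting for violated constraints once they have become rare.

\section{Main Results}\label{sec:main}
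We first isolate the one property of the iteration that the upper bounds need, together with the sampling estimates. We then treat fixed and growing sample sizes.

\subsection{Technical Tools}
We say that a method with finite delay $\ell$ \emph{retains constraints} on a given system and starting point if, for every sequence of samples and every $k$,
\begin{align}\label{eq:retain}
V(y_{k+1})\subseteq V(y_k)\qquad\text{and}\qquad i_k\notin V(y_{k+\ell}).
\end{align}
The sufficient conditions below are in the spirit of Goffin's obtuseness \cite{goffin}.

\begin{lemma}\label{lem:retain}
Property \eqref{eq:retain} holds in each of the following cases.
\begin{enumerate}
\item $AA^T\ge0$, and the method \eqref{eq:method} has finite delay.
\item The method is SKM with $\delta=1$, and no two rows satisfy $-1<a_i^Ta_j<0$.
\item The method is SKM with $1\le\delta\le2$, and $P$ contains a ball of radius $\rho>0$ whose center is within distance $\sqrt2\rho$ of $y_0$.
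\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:hit}
Let $U$ be a set of $um$ rows, let $\tau$ be a sample, and let $t\ge0$. Then
\[
1-e^{-\beta u}\le\Prob(\tau\cap U\ne\emptyset)\le\beta u,\qquad \E\big[(1+t)^{|\tau\cap U|}\big]\le e^{\beta ut}.
\]
The lower bound also holds conditionally on $\tau$ missing a given set disjoint from $U$.
\end{lemma}

The next lemma measures what is gained by satisfying a single, arbitrarily chosen, row from each sample.

\begin{lemma}\label{lem:block}
Let $V$ be a set of $\nu m\ge1$ rows, and put $p=\min\{1,\beta\nu\}$ and $B=\max\{1,\beta\nu\}$. Draw $K$ independent samples, where $h:=pK/4\ge120\,n\ln(eB)$. With probability at least $1-3e^{-h/12}$, the following holds for all $x\in\R^n$: if every sample that meets $V$ also meets $V\setminus V(x)$, then
\[
|V\setminus V(x)|>\frac{m}{32}\min\Big\{\nu,\frac1\beta\Big\}.
\]
\end{lemma}

The last tool is a standard Gilbert--Varshamov type construction.

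\begin{lemma}\label{lem:code}
For each $0<\chi<1$ there is $C_\chi$ with the following property. For every $Q\ge1$ there are $Q$ nonnegative unit vectors, in dimension at most $C_\chi\ln(2Q)$, whose pairwise inner products are at most $\chi$.
\end{lemma}

\begin{proof}[Proofs of Lemmas \ref{lem:retain}--\ref{lem:code}]
Deferred to Appendix 1.
\end{proof}

\subsection{Analysis for a Fixed Sample Size}

\begin{theorem}\label{th:upper}
Suppose that \eqref{eq:retain} holds. Then, for all $1\le\beta\le m$ and $\epsilon>0$,
\begin{align}
\E[T_\epsilon]&\le C\ell\left(\min\{m,\ n\beta\ln(e\beta)\}+\frac{n}{\beta\epsilon}\right),\label{eq:up1}\\
\E[T_0]&\le C\ell\left(\min\{m,\ n\beta\ln(e\beta)\}+\frac m\beta\ln(en)\right).\label{eq:up2}
\end{align}
\end{theorem}
\begin{proof}
Deferred to Appendix 2.
\end{proof}

For exact projections, the theorem covers every matrix on which termination can be guaranteed at all.

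\begin{corollary}\label{cor:dich}
Consider SKM with $\delta=1$ and any sample size. If no two rows of $A$ satisfy $-1<a_i^Ta_j<0$, then \eqref{eq:up1} and \eqref{eq:up2} hold with $\ell=1$ for every consistent $b$ and every $y_0$. Otherwise there are $b$ and $y_0$ such that $P$ is full-dimensional and no iterate is feasible.
\end{corollary}
\begin{proof}
The first part follows from Lemma \ref{lem:retain}. Now let $a_i^Ta_j=-\chi$ with $0<\chi<1$. Set $b_i=b_j=0$ and all other entries of $b$ to $1$. Small positive multiples of $-(a_i+a_j)$ are interior points of $P$. Start from a unit vector with $r_j=0<r_i$. Since $0\in P$, the iterates stay in the unit ball, where only rows $i$ and $j$ can be violated. A projection onto one of them, with residual $r>0$, leaves the other with residual $\chi r>0$.
\end{proof}

SKM with $\delta<1$ does not terminate even on a single violated inequality. Momentum changes this.

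\begin{corollary}
Let $AA^T\ge0$. The bounds \eqref{eq:up1} and \eqref{eq:up2} hold, with $\ell$ depending only on the parameters, for
\begin{enumerate}
\item GSKM with $-1<\xi\le0$ and $\delta>1+\xi$;
\item PASKM with $0<\alpha\le1$, $0\le\omega\le1$, $\gamma\ge\delta$ and $\delta+\frac{\alpha(\gamma-\delta)}{1-\omega(1-\alpha)}>1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases $s>1$, so the first case of Lemma \ref{lem:retain} applies.
\end{proof}

\subsection{Analysis for a Growing Sample Size}
Large samples are harmful while many constraints are violated, and small samples are wasteful once few are. Algorithm \ref{alg:double} takes advantage of this without ever computing the FSC.

\begin{algorithm}[h]
\caption{Doubling schedule with $J$ stages and failure probability $\zeta$}\label{alg:double}
\begin{algorithmic}
\STATE Set $K=\lceil 960\,n+96\ln(66J/\zeta)\rceil$.
\FOR{$j=0,\dots,J-1$}
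\STATE Continue \eqref{eq:method} for $22(K+\ell)$ iterations with sample size $\beta=2^j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:double}
Suppose that \eqref{eq:retain} holds for samples of all sizes, as it does in each case of Lemma \ref{lem:retain}. Let $0<\zeta<1$ and $1\le J\le\lfloor\log_2m\rfloor+1$. With probability at least $1-\zeta$, Algorithm \ref{alg:double} ends with $\FSC\ge1-2^{-J}$. It uses $22(K+\ell)J$ iterations and fewer than $22(K+\ell)2^J$ residual evaluations.
\end{theorem}
\begin{proof}
Deferred to Appendix 2.
\end{proof}

For the largest $J$ we have $2^{-J}<1/m$, so the output is then exactly feasible. For fixed $\ell$ and $\zeta$ this takes $O((n+\ln\ln m)\ln m)$ iterations.

\section{Worst-Case Instances}\label{sec:lower}
We now show that both terms of Theorem \ref{th:upper} are needed. All instances start from $y_0=0$. The four theorems of this section are proved in Appendix 3.

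\subsection{Instances on which Small Samples Are Slow}

\begin{theorem}\label{th:rare}
Let $n\le m$ and consider any method \eqref{eq:method}. There is a system with $A\ge0$ and $\E[T_0]\ge\frac m\beta\ln(n+1)$. For $n/m\le\epsilon\le1/3$ there is a system with $A\ge0$ and $\E[T_\epsilon]\ge\frac{n}{6\beta\epsilon}$. On the latter, any schedule of sample sizes needs at least $n/2$ iterations, and at least $n/(6\epsilon)$ expected residual evaluations, to reach $\FSC\ge1-\epsilon$.
\end{theorem}

The last sentence shows that Algorithm \ref{alg:double} is optimal among schedules in both measures, up to logarithmic factors.

\subsection{Instances on which Large Samples Are Slow}

\begin{theorem}\label{th:chain}
Consider a method \eqref{eq:method} with finite delay. There is $C_1=C_1(\delta,\eta,\theta)$ such that, whenever $n\ge C_1\ln(2\beta)$, some system with $A\ge0$ has
\[
\E[T_{1/2}]\ge\frac{\beta}{32\ln(2\beta)}.
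\]
If moreover $\beta=m$, some such system has $\FSC(y_k)\le k/m$ for all $k$. For SKM with $\delta=1$, both statements hold for every $n\ge2$.
\end{theorem}

\begin{corollary}
Let $\delta=1$ and $m\ge2$. There is a single system of $m$ inequalities in $\R^3$ on which SKM has
\[
\E[T_0]\ge m\ \text{ for }\beta=1,\qquad T_0=m\ \text{ for }\beta=m,\qquad \E[T_0]\le C\sqrt{m\ln m}\ \text{ for }\beta=\Big\lceil\sqrt{m/\ln m}\Big\rceil.
\]
On it, RK reaches $\FSC\ge0.99$ in $O(1)$ expected iterations, while MM needs at least $0.99\,m$.
\end{corollary}
\begin{proof}
Take the planar system with $m-1$ rows on which MM satisfies one new row per step, and add the constraint that the third coordinate be at most $-1$. The new row is orthogonal to the others. It costs MM one more step, and RK waits $m$ iterations on average to sample it. The upper bounds come from Theorem \ref{th:upper}.
\end{proof}

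To gain the factor $n$, we interleave many instances of this kind. The random order of the projections then has no lasting effect, because orthogonal steps commute.

\begin{theorem}\label{th:many}
There is an absolute constant $C_0$ with the following property. For SKM with $1\le\delta\le2$ and $n\ge C_0\ln(2\beta)$, some system with $A\ge0$ has
\[
\E[T_{1/2}]\ge c\,\min\Big\{m,\ \frac{n\beta}{\ln^2(2n\beta)}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:best}
Consider SKM with $1\le\delta\le2$ and $2\le n\le m$. If $\delta>1$, assume also $n\ge C_0\ln(2m)$. Let $\mathcal T_\epsilon(\beta)$ be the supremum of $\E[T_\epsilon]$ over all starting points and all $m\times n$ systems with $AA^T\ge0$. Then, for $n/m\le\epsilon\le1/3$,
\[
\mathcal T_\epsilon(\beta)=\tilde\Theta\Big(\min\{m,n\beta\}+\frac n{\beta\epsilon}\Big),\qquad\text{and}\qquad
\mathcal T_0(\beta)=\tilde\Theta\Big(\min\{m,n\beta\}+\frac m\beta\Big).
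\]
The minima over $\beta$ are $\tilde\Theta(n/\sqrt\epsilon)$ and $\tilde\Theta(\sqrt{mn})$. These orders are attained at $\beta=\lceil1/\sqrt\epsilon\,\rceil$ and $\beta=\lceil\sqrt{m/n}\,\rceil$, respectively. For $\delta=1$, the same holds over the larger class of Corollary \ref{cor:dich}.
\end{corollary}
\begin{proof}
Combine Theorems \ref{th:upper}, \ref{th:rare} and \ref{th:many}, using $T_0\ge T_\epsilon\ge T_{1/2}$. When $\delta=1$ and $n<C_0\ln(2\beta)$, use Theorem \ref{th:chain} in place of Theorem \ref{th:many}. The minima follow from the arithmetic-geometric mean inequality and $n/\sqrt\epsilon\le\sqrt{mn}\le m$.
\end{proof}

\begin{remark}
The slow instances contain very small residuals, as one expects from the linear convergence of the distance. Suppose that violations below a tolerance $t$ are ignored. The upper bounds remain valid for every $t$. In the proof of Theorem \ref{th:many} one must then also keep $N\le W\log_{16}(1/t)$, and the term $n\beta$ becomes $n\min\{\beta,\ln(1/t)\}$, up to powers of $\ln(2n\beta)$. In floating point arithmetic, the penalty on these instances is therefore limited by the number of digits.
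\end{remark}

\subsection{An Instance with One Negatively Correlated Row}
Reflections terminate on every full-dimensional system \cite{ms}, so one might hope that \eqref{eq:up2} holds for all such systems when $\delta=2$. One exceptional row is enough to prevent this.

\begin{theorem}\label{th:onerow}
Consider SKM with $\delta=2$, and let $m\ge2$. For every $\beta$ there is a full-dimensional system in at most $C\ln(2\beta)$ unknowns, with all rows but one nonnegative, such that $\E[T_0]\ge m/(8\ln(2\beta))$.
\end{theorem}

\section{Conclusion}\label{sec:concl}
When progress is measured by the number of satisfied constraints, greedy selection has a cost of its own. On the matrices for which exact projections always terminate, the best fixed sample size is about $\sqrt{m/n}$, and a growing sample is better still. These are statements about the methods, since a system with $AA^T\ge0$ is solved by any point far enough along $-\sum_ia_i$. They do not explain the FSC curves of \cite{dhn,source} for Gaussian matrices, which fall on the other side of Corollary \ref{cor:dich}.

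\paragraph{Future Research}
The waiting terms in our bounds match up to constants, but a gap of up to $\ln^3(2m)$ remains in the term $n\beta$. We also do not know whether the lower bound for GSKM and PASKM can be raised from $\beta$ to $n\beta$, or whether the factor $\ln m$ is necessary for the best schedule.

\section*{Appendix 1}

\paragraph{Proof of Lemma \ref{lem:retain}}
If $g_k=0$, then $i_k\notin V(y_k)$, so the second part of \eqref{eq:retain} follows from the first. Below, $i=i_k$ and $r=r_i(y_k)>0$.

\emph{Case 1.} Each increment in \eqref{eq:method} is a combination of rows with nonpositive coefficients. Hence no residual ever increases. By \eqref{eq:sum}, $y_{k+\ell}-y_k$ equals $-S_\ell\,r a_i$ plus another such combination. Thus $r_i(y_{k+\ell})\le(1-S_\ell)r\le0$.

\emph{Case 2.} The step makes row $i$ tight and does not increase $r_j$ when $a_i^Ta_j\ge0$. Every other row has $a_j=-a_i$. Its new residual is $-b_i-b_j$, which is nonpositive because $P\ne\emptyset$.

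\emph{Case 3.} Move the center of the ball to the origin, so that $b_j\ge\rho$ for all $j$. Assume inductively that $\|y_k\|\le\sqrt2\rho$, and write $y_k=(b_i+r)a_i+w$ with $w\perp a_i$. Then $\|w\|<\rho$ and $r\le b_i$. Therefore $y_{k+1}=qa_i+w$ with $q=b_i-(\delta-1)r\in[0,b_i]$. So row $i$ is satisfied and $\|y_{k+1}\|\le\|y_k\|$. If $a_i^Ta_j\ge0$, then $r_j$ has not increased. Otherwise $a_j^Ty_{k+1}\le\|w\|<b_j$. \qed

\paragraph{Proof of Lemma \ref{lem:hit}}
Draw the rows of $\tau$ one at a time. As long as $U$ has been missed, the next row lies in $U$ with probability at least $u$. This remains true if a set disjoint from $U$ is excluded. So $U$ is missed with probability at most $(1-u)^\beta\le e^{-\beta u}$. The upper bound $\beta u$ is the union bound. Finally, $j$ specified draws all lie in $U$ with probability at most $u^j$, whence
\[
\E\big[(1+t)^{|\tau\cap U|}\big]=\sum_jt^j\,\E\binom{|\tau\cap U|}{j}\le\sum_j\binom\beta j(ut)^j\le e^{\beta ut}.\qed
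\]

\paragraph{Proof of Lemma \ref{lem:block}}
Call the samples $\tau_1,\dots,\tau_K$, and let $N(U)$ be the number of them that meet a set $U$. Let $\mathcal U$ be the family of those sets $V\setminus V(x)$ whose size is at most $pm/(32\beta)$. Since $p/\beta=\min\{\nu,1/\beta\}$, a counterexample $x$ would give $U\in\mathcal U$ with $N(U)=N(V)$. It therefore suffices to have $N(V)\ge h$, and $N(U)<h$ for all $U\in\mathcal U$.

The variable $N(V)$ is binomial with mean at least $K(1-e^{-\beta\nu})\ge Kp/2=2h$. Chernoff's bound gives $\Prob(N(V)<h)\le e^{-h/4}$.

Let $N'(U)$ be the corresponding count for independent samples $\tau'_1,\dots,\tau'_K$. For $U\in\mathcal U$ we have $\E[N'(U)]\le Kp/32=h/8$, so $N'(U)\le h/4$ with probability at least $1/2$. Conditioning on the first $K$ samples, we get
\begin{align}\label{eq:sym}
\Prob\big(\exists U\in\mathcal U:N(U)\ge h\big)\le2\,\Prob\big(\exists U\in\mathcal U:N(U)\ge h,\ N'(U)\le h/4\big).
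\end{align}
Now fix all $2K$ samples and exchange $\tau_k$ with $\tau_k'$ with probability $1/2$, independently for each $k$. This preserves the joint distribution. For a fixed $U$, the sum $Z=N(U)+N'(U)$ is unchanged, and $N(U)-N'(U)$ is a sum of at most $Z$ independent random signs. The event on the right of \eqref{eq:sym} requires $Z\ge h$ and $N(U)-N'(U)\ge3Z/5$. By Hoeffding's inequality, its probability for this $U$ is at most $e^{-9h/50}\le e^{-h/6}$.

The counts depend on $U$ only through its intersection with the sampled rows of $V$. There are at most $M=\sum_k(|\tau_k\cap V|+|\tau'_k\cap V|)$ such rows. If their right-hand sides are increased slightly, every pattern of violated and satisfied rows that occurs is realized by an open cell of the resulting hyperplane arrangement. So the number of different intersections is at most
\[
\sum_{j\le n}\binom Mj\le t^{-n}(1+t)^M\qquad(0<t\le1).
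\]
Take $t=n/(2K\beta\nu)=n/(8hB)$. By Lemma \ref{lem:hit} and independence, the expectation of the right side is at most $(8ehB/n)^n$. Put $u=h/n\ge120\ln(eB)$. Then $\ln(8eu)\le0.07u$ and $\ln B\le u/120$, so $(8euB)^n\le e^{h/12}$.

Hence \eqref{eq:sym} is at most $2e^{h/12-h/6}$. The total failure probability is at most $e^{-h/4}+2e^{-h/12}\le3e^{-h/12}$. \qed

\paragraph{Proof of Lemma \ref{lem:code}}
Choose $Q$ independent random words of length $L=\lceil4\chi^{-2}\ln(2Q)\rceil$ over $q=\lceil2/\chi\rceil$ letters. By Hoeffding's inequality, two words agree in more than $\chi L$ places with probability at most $e^{-L\chi^2/2}\le(2Q)^{-2}$. So for some choice no pair does. Replace each letter by a standard basis vector of $\R^q$, concatenate, and divide by $\sqrt L$. \qed

\section*{Appendix 2}

\paragraph{Proof of Theorem \ref{th:upper}}
\emph{Step 1: one row at a time.} Suppose that $t\ge1$ rows are violated. By Lemma \ref{lem:hit}, a sample meets them after at most $(1-e^{-\beta t/m})^{-1}\le1+m/(\beta t)$ iterations on average. By \eqref{eq:retain}, fewer than $t$ rows are violated $\ell-1$ iterations later. So the expected time spent with exactly $t$ violated rows is at most
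\begin{align}\label{eq:one}
\ell+\frac m{\beta t}.
\end{align}

\emph{Step 2: blocks.} Condition on the past at a stopping time $k$ with $\nu_k>0$. Let $V=V(y_k)$, define $p$ and $B$ as in Lemma \ref{lem:block}, and put $K=\lceil480\,n\ln(eB)/p\rceil$. The next $K+\ell-1$ iterations form a \emph{block}. Its length is at most $481\,n\ell\ln(eB)/p$. Let $x=y_{k+K+\ell-1}$ be its end point.

Suppose that $k\le j<k+K$ and that $\tau_j$ contains a row $i\in V$. If $i\notin V(y_j)$, then $i\notin V(x)$. If $i\in V(y_j)$, then the selected row $i_j$ also lies in $V(y_j)\subseteq V$, and $i_j\notin V(x)$ by \eqref{eq:retain}. In both cases $\tau_j$ meets $V\setminus V(x)$. By Lemma \ref{lem:block}, with conditional probability at least $1/2$ the block lowers the violated fraction by more than $\min\{\nu_k,1/\beta\}/32$. We call such a block \emph{successful}. If at most $M$ blocks that start in a given range of $\nu$ can be successful, then the expected number of blocks that start in this range is at most $2M$.

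\emph{Step 3: reaching $\nu<1/\beta$.} Run consecutive blocks while $\nu\ge1/\beta$. At most $32\beta$ of them are successful, and each has length at most $481\,n\ell\ln(e\beta)$. So this stage takes expected time at most $C\ell n\beta\ln(e\beta)$. By \eqref{eq:one}, it also takes expected time at most $(\ell+1)m$.

\emph{Step 4: reaching $\nu\le\epsilon$.} Start new blocks at the first time $\nu<1/\beta$. Now $B=1$ and $p=\beta\nu$, and a successful block multiplies $\nu$ by less than $31/32$. Since $(31/32)^{22}<1/2$, at most $22$ successful blocks start with $\nu\in(2^j\epsilon,2^{j+1}\epsilon]$. The expected duration of this stage is thus at most
\[
\sum_{j\ge0}44\cdot\frac{481\,n\ell}{\beta\,2^j\epsilon}\le\frac{C\ell n}{\beta\epsilon}.
\]
This proves \eqref{eq:up1}.

\emph{Step 5: termination.} Apply \eqref{eq:up1} with $\epsilon=n/m$. At time $T_\epsilon$ at most $\min\{m,n\}$ rows are violated. By \eqref{eq:one}, removing them takes expected time at most $\ell\min\{m,n\}+(m/\beta)\ln(en)$. This proves \eqref{eq:up2}. \qed

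\paragraph{Proof of Theorem \ref{th:double}}
Suppose that $\nu\le2^{-j}$ when stage $j$ begins, which is true for $j=0$. Split the stage into $22$ blocks of length $K+\ell$. A block that starts with $\nu>2^{-j-1}$ has $B=1$ and $p>1/2$, so that $h\ge K/8\ge120n$. As in Step 2 above, it multiplies $\nu$ by less than $31/32$, except with conditional probability at most $3e^{-K/96}\le\zeta/(22J)$. If no such exception occurs, the stage ends with $\nu\le2^{-j-1}$. A union bound over the $22J$ blocks proves the claim, and the operation counts are immediate. \qed

\section*{Appendix 3}
A system with nonnegative unit rows is always consistent, since it is satisfied by any point whose coordinates are sufficiently negative. Several instances below consist of $N\le m$ distinct constraints, which we call \emph{types}. When we \emph{repeat them evenly}, each occurs $\lfloor m/N\rfloor$ or $\lceil m/N\rceil$ times, and hence between $m/(2N)$ and $2m/N$ times.

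\paragraph{Proof of Theorem \ref{th:rare}}
Take $D$ copies of each of the $n$ constraints $x_i\le-1$ on the coordinates of $x$. Fill the remaining rows with $x_1\le1$, which is never violated. A coordinate stays at $0$ until its type is selected.

For $D=1$, while $t$ types are unselected, an iteration selects one of them with probability at most $\beta t/m$. So $\E[T_0]\ge\sum_{t\le n}m/(\beta t)\ge(m/\beta)\ln(n+1)$.

For $D=\lceil2\epsilon m/n\rceil$ we have $nD\le3\epsilon m\le m$, and at least $n/2$ types must be selected before time $T_\epsilon$. An iteration with sample size $\beta_k$ selects at most one new type, and does so with probability at most $3\epsilon\beta_k$. Hence $T_\epsilon\ge n/2$ and $3\epsilon\,\E[\sum_{k<T_\epsilon}\beta_k]\ge n/2$. \qed

\paragraph{Proof of Theorem \ref{th:chain}}
We need $\lambda,\chi\in(0,1)$ such that
\begin{align}\label{eq:lam}
1-S_l<\lambda^l\quad(l\ge1),\qquad \lambda+\chi\Big(\frac s{1-\lambda}+\sum_{l\ge1}\frac{s-S_l}{\lambda^l}\Big)<1,
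\end{align}
and nonnegative unit vectors $a_0,\dots,a_{N-1}$ with pairwise inner products at most $\chi$, where $N\le\beta$.

In general, choose $\lambda\in(\theta,1)$ with $\lambda^\ell>1-\delta$. Then the first condition holds and the series converges. Choose $\chi$ small, and take the vectors from Lemma \ref{lem:code}. For SKM with $\delta=1$ we have $S_l=s=1$, so \eqref{eq:lam} holds for any $\chi<1$ once $\lambda$ is small. In that case any $N$ distinct nonnegative unit vectors of $\R^2$ will do.

Define
\[
\hat y_k=-\sum_{j<k}S_{k-j}\lambda^ja_j,\qquad b_k=a_k^T\hat y_k-\lambda^k .
\]
Then $r_k(\hat y_k)=\lambda^k$. For $f>k$,
\[
r_f(\hat y_k)=\lambda^f+\sum_{j<k}(S_{f-j}-S_{k-j})\lambda^ja_j^Ta_f+\sum_{k\le j<f}S_{f-j}\lambda^ja_j^Ta_f,
\]
which lies in $(0,\lambda^k)$ by \eqref{eq:lam}. For $f<k$, the argument of Case 1 of Lemma \ref{lem:retain} gives $r_f(\hat y_k)\le(1-S_{k-f})\lambda^f<\lambda^k$. So at $\hat y_k$ all types $f\ge k$ are violated, and type $k$ is strictly the most violated. By \eqref{eq:sum}, the iterates follow the points $\hat y_k$ as long as each $\tau_k$ contains type $k$.

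For $\beta=m$, take $N=m$. This gives $\FSC(y_k)\le k/m$.

For general $\beta$, take $N=\lfloor\beta/(2\ln(2\beta))\rfloor$. If $N=0$, any system with all rows violated at $y_0$ proves the claim. Otherwise repeat the types evenly. By Lemma \ref{lem:hit}, the probability that $\tau_k$ misses type $k$ for some $k<N$ is at most $Ne^{-\beta/(2N)}\le1/2$. Outside this event $\FSC(y_k)\le2k/N$ for all $k$. So $\E[T_{1/2}]\ge N/8\ge\beta/(32\ln(2\beta))$. \qed

\paragraph{Proof of Theorem \ref{th:many}}
\emph{Step 1: the system.} Lemma \ref{lem:code} gives nonnegative unit vectors $u_0,\dots,u_{\beta-1}\in\R^d$ with pairwise inner products at most $1/16$, where $d\le C_0\ln(2\beta)\le n$. Put
\[
W=\lfloor n/d\rfloor,\qquad w=\lfloor W/2\rfloor,\qquad N=\min\Big\{m,\Big\lfloor\frac{\beta W}{4\ln(2\beta W^2)}\Big\rfloor\Big\}.
\]
Since $W\ge n/(2d)$, the number $N+1$ is at least a constant times the minimum in the theorem. The case $N=0$ is trivial as before, so it suffices to prove $\E[T_{1/2}]\ge N/8$ for $N\ge1$.

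Choose $W$ disjoint groups of $d$ coordinates. For $0\le j<N$, let $a_j$ be the vector $u_{\lfloor j/W\rfloor}$ placed in group $j\bmod W$. Thus $a_i^Ta_j=0$ unless $i\equiv j\pmod W$. Set
\[
\sigma_j=16^{-j/W},\qquad b_j=-\sigma_j-\delta\sum_{i<j}\sigma_i\,a_i^Ta_j,
\]
and repeat these types evenly.

\emph{Step 2: the residuals.} Call a set $D$ of types \emph{closed} if $j\in D$ and $j\ge W$ imply $j-W\in D$. Put $y_D=-\delta\sum_{i\in D}\sigma_ia_i$. For closed $D$,
\[
r_j(y_D)\le(1-\delta)\sigma_j\le0\quad(j\in D),\qquad
r_j(y_D)=\sigma_j+\delta\sum_{i<j,\ i\notin D}\sigma_i\,a_i^Ta_j>0\quad(j\notin D).
\]
Let $f$ be the smallest type outside $D$, and let $j\notin D$. If $j<f+W$, the last sum vanishes and $r_j(y_D)=\sigma_j$. This is at least $\sigma_f/4$ when $j\le f+w$. If $j\ge f+W$, then
\[
r_j(y_D)\le\frac{\sigma_f}{16}+2\cdot\frac1{16}\cdot\frac{16}{15}\,\sigma_f<\frac{\sigma_f}4 .
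\]
Suppose that the smallest sampled type outside $D$ is some $j\le f+w$. These estimates show that SKM selects type $j$ and moves from $y_D$ to $y_{D\cup\{j\}}$. The set $D\cup\{j\}$ is again closed, because $j-W<f$.

\emph{Step 3: a comparison process.} Using the same samples, start from $D=\emptyset$ and in each iteration add to $D$ the smallest sampled type outside $D$, if there is one. Let $E_f$ be the event that a type larger than $f+w$ is added while $f\notin D$. If no $E_f$ occurs, Step 2 shows by induction that the SKM iterate always equals $y_D$. In that case $\FSC(y_k)\le2k/N$ for all $k$, and $T_{1/2}\ge N/4$.

Fix $f$ with $f+w<N-1$, since otherwise $E_f$ is empty. While $f\notin D$, call an iteration \emph{open} if its sample contains no type that is smaller than $f$ and outside $D$. Types from $f$ onward are added only in open iterations, and an open iteration that samples $f$ adds it. Put $q=e^{-\beta/(2N)}$. By Lemma \ref{lem:hit}, given the past and given that an iteration is open, it misses $t$ prescribed types from $f$ onward with probability at most $q^t$.

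Suppose that $E_f$ first occurs in open iteration number $t+1$. If $t<w$, then the first $t$ open iterations missed $f$. The next one missed every type in $[f,f+w]$ still outside $D$, and there were at least $w+1-t$ of these. For each $t<w$, this has probability at most $q^tq^{w+1-t}=q^{w+1}$. If $t\ge w$, then the first $w+1$ open iterations all missed $f$, which has probability at most $q^{w+1}$. Since $W/2\le w+1\le W$ and $N\le\beta W$,
\[
\sum_f\Prob(E_f)\le N(w+1)q^{w+1}\le\beta W^2e^{-\beta W/(4N)}\le\frac12 .
\]
Hence $\E[T_{1/2}]\ge N/8$. \qed

\paragraph{Proof of Theorem \ref{th:onerow}}
Let $N=\lfloor\beta/(4\ln(2\beta))\rfloor$. If $N=0$, a system with a single violated row has $\E[T_0]\ge m/\beta$, which suffices. Otherwise take the vectors $u_j$ of the previous proof and put
\[
a_*=\Big(-\frac{11}{12},\frac{\sqrt{23}}{12},0\Big),\qquad a_j=\Big(\frac35,0,\frac45u_j\Big)\quad(0\le j<N).
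\]
Then $a_*^Ta_j=-0.55$, and $0.36\le a_i^Ta_j\le0.4$ for $i\ne j$. The vector $a_*+(1,0,0)$ has positive inner product with every row, so $P$ is full-dimensional for any $b$. Define
\[
p_j=-2\sum_{i<j}10^{-i}(a_*+a_i),\qquad p'_j=p_j-2\cdot10^{-j}a_*,\qquad b_*=-1,\qquad b_j=a_j^Tp'_j-10^{-j}.
\]
Then $r_*(p_j)=10^{-j}$, $r_*(p'_j)=-10^{-j}$ and $r_j(p'_j)=10^{-j}$. So reflection in row $*$ maps $p_j$ to $p'_j$, and reflection in type $j$ maps $p'_j$ to $p_{j+1}$. For $f>j$,
\[
r_f(p'_j)=10^{-f}+2\sum_{j\le i<f}10^{-i}\,(a_i^Ta_f-0.055)<0.9\cdot10^{-j}.
\]
For $f\ge j$ it follows that $r_f(p_j)=r_f(p'_j)-1.1\cdot10^{-j}<0$. Type $i$ has residual $-10^{-i}$ at $p_{i+1}$. Later reflections raise this by at most $1.1\sum_{l>i}10^{-l}<10^{-i}$, so it stays satisfied. Thus only row $*$ is violated at $p_0,\dots,p_N$, and type $j$ is strictly the most violated at $p'_j$.

Use row $*$ once, and fill the other $m-1$ rows evenly with the $N$ types. Each type occurs at least $m/(4N)$ times, so the sample drawn at $p'_j$ misses type $j$ with probability at most $e^{-\beta/(4N)}\le1/(2\beta)$. Hence each of $p_0,\dots,p_N$ is reached with probability at least $1/2$. The method stays at each for $m/\beta$ iterations on average. Therefore $\E[T_0]\ge(N+1)m/(2\beta)\ge m/(8\ln(2\beta))$. \qed

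\end{document}
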